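# Delay Exponents of Maximal Scheduling in Wireless Networks: A Tight Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the queue overflow exponent that maximal scheduling can guarantee in a wireless network with interference degree $\Delta$. Traffic is single hop, and arrivals are bounded, independent across links, and subject to a standard moment bound. Suppose that the effective bandwidths at $\theta$ sum to less than one in every neighborhood. The delay analysis of Li and Negi would then give every link the exponent $\theta$. We show that this is false, and that the exact worst case over networks, traffic and maximal schedulers is $\theta/\sqrt\Delta$ for every $\Delta\ge2$. Every maximal scheduler achieves this exponent, whatever the size of the network, and our examples come arbitrarily close to it. Under primary interference the exact value is $\theta/\sqrt2$. When $\Delta$ is a perfect square, a constant priority vector already causes the full loss. Finally, for $\Delta\ge4$ and suitable small $\theta$, arrivals that are i.i.d. in time can bring the exponent arbitrarily close to $\theta/\sqrt{\Delta-2}$ or below.

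## I. Introduction

A maximal scheduler serves, in each slot, a conflict-free set of backlogged links to which no backlogged link can be added. It is much simpler than max-weight scheduling [2], and its throughput is well understood. The network is stable whenever the arrival rates sum to less than one in every neighborhood. This gives a fraction $1/\Delta$ of the optimal stability region, and that fraction is tight [3], [4].

Less is known about Quality of Service (QoS). Neely [5] bounded the network-average delay of maximal scheduling, but this does not determine how often an individual buffer overflows. Overflow exponents have been obtained for policies that react to queue lengths, by Venkataramanan and Lin [6] through Lyapunov functions, and by Zhao and Lin [7] for the random access algorithm Q-SCHED. Recently, Liang, Tang and Xu [8] bounded queue peaks under max-weight scheduling, with a logarithmic coefficient that does not depend on the network geometry. None of these three results covers an arbitrary maximal scheduler, which may ignore its longest queue.

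To our knowledge, the only explicit overflow exponent proposed for all maximal schedulers is that of Li and Negi [1, Section V]. (Their journal article [9] treats stability only.) They compare a link and its neighbors with a single server and apply the two-queue formula of [10]. The comparison overlooks the fact that the neighbors are themselves delayed by more distant links. This leaves open how much a network can amplify a burst, and whether any exponent survives as the network grows.

In this paper we answer both questions. We first prove that every maximal scheduler loses at most a factor $\sqrt\Delta$ in the exponent. The proof combines the quadratic function of [4], [5], used at the large deviations scale as in [6], with the Motzkin–Straus inequality [11].

Next we show that this factor cannot be improved for any $\Delta\ge2$, which is our main result. A burst of size $x$ at one link can leave a backlog $x$ at each of $\Delta$ neighbors. We construct a network that merges these into a single backlog of nearly $\sqrt\Delta\,x$, with no further overload.

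That construction uses Markov-modulated arrivals and time-varying priorities. We finally show that neither feature is responsible for the loss, by one example with constant priority and another with i.i.d. arrivals.

Section II gives the model and Section III the guarantee. Sections IV, V and VI contain the three constructions, and Section VII concludes.

## II. System Model

### A. Network Model

The $n$ links are the vertices of an interference graph, and adjacent links cannot transmit together. Under *primary* interference, the links are the edges of another graph and conflict when they share a node.

The neighborhood $\Gamma_i$ consists of link $i$ and the links adjacent to it. Let $\Delta_i$ be the size of a largest independent set in $\Gamma_i$, and let $\Delta=\max_i\Delta_i$. Let $M$ be the identity plus the adjacency matrix, so that $(Mx)_i=\sum_{j\in\Gamma_i}x_j$.

### B. Traffic Model

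Traffic is single hop. Packets arrive at the ends of slots, in bounded numbers and independently across links. Let $A_j(J)$ count the arrivals at link $j$ in a set $J$ of slots. We assume that

$$\Lambda_j(\theta)=\lim_{t\to\infty}\frac1t\log\mathbb E\,e^{\theta A_j([1,t])}$$

exists, and that for each $\theta>0$ and integer $k$ there is a constant $C$ with

$$\mathbb E\,e^{\theta A_j(J)}\le Ce^{|J|\Lambda_j(\theta)}\tag{1}$$

whenever $J$ is a union of at most $k$ intervals. This is a special case of assumptions A1 and A3 of [1]. It holds for arrivals modulated by a finite irreducible Markov chain, and all our examples are of this kind.

The *effective bandwidth* $\alpha_j(\theta)=\Lambda_j(\theta)/\theta$ is nondecreasing in $\theta$. We call the traffic *$\theta$-admissible* if

$$\sum_{j\in\Gamma_i}\alpha_j(\theta)<1\qquad\text{for all }i.$$

Two examples use frames of $F$ slots, the first beginning at slot 2. Their arrivals can be made stationary by giving the links independent uniform phases. The phases then agree with probability at least $F^{-n}$, so our bounds on exponents are unaffected.

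### C. Scheduling Model

The queues start empty, and $Q_i(t)$ is the length of queue $i$ at the end of slot $t$. In each slot, a *maximal scheduler* serves one packet from each link of an independent set of nonempty links. This set must meet $\Gamma_i$ for every nonempty $i$. A *prioritized* maximal scheduler builds the set greedily in priority order.

The *delay exponent* of link $i$ is

$$\liminf_{B\to\infty}\frac{-1}{B}\log P_i(B),\qquad P_i(B)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\Pr(Q_i(t)>B).$$

In each example, the queues are part of a countable Markov chain whose laws are tight, by Theorem 1 below. There $P_i(B)$ is a stationary overflow probability, as in [1].

Theorem 5 of [1] asserts that the delay exponent is at least the positive root, read as $+\infty$ if there is none, of

$$\Lambda_i(\theta)+\inf_{0\le u\le\theta}\Big[\sum_{j\in\Gamma_i\setminus\{i\}}\Lambda_j(u)-u\Big]=0.$$

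Lemma 5 of [1] asserts the same for constant priority, counting only neighbors of higher priority. For $\theta$-admissible traffic, the largest allowed $u$ shows that the left side is negative on $(0,\theta]$. Both statements would therefore guarantee the exponent $\theta$.

Both rest on Lemma 3 of [1], which bounds $Q_i$ by its value when $\Gamma_i$ is an isolated clique in which $i$ has the lowest priority. That lemma fails on the path $1-2-3$ with priorities decreasing in this order. Let links 1 and 2 each receive a packet in slot 1, and link 3 in slot 2. Link 3 then transmits in slot 4, whereas in the clique $\{2,3\}$ it would transmit in slot 3. The next section supplies a valid guarantee.

## III. Worst Case Delay Guarantee

For $x\ge0$, let $V(x)=\sqrt{x^TMx}$, and write $V(t)=V(Q(t))$. We need two lemmas.

**Lemma 1:** For $x\ge0$, we have $\max_ix_i\le V(x)\le\|x\|_1$ and $(Mx)_j\le\sqrt{\Delta_j}\,V(x)$.

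*Proof:* The first two inequalities hold because $M$ is a zero-one matrix with unit diagonal. The Motzkin–Straus theorem [11] states that a graph with adjacency matrix $E$ and independence number $k$ satisfies $z^T(I+E)z\ge\|z\|_1^2/k$ for all $z\ge0$. Apply it to the subgraph on $\Gamma_j$. The remaining terms of $x^TMx$ are nonnegative. ∎

**Lemma 2:** Let $c\ge0$ satisfy $(Mc)_i\le1-\kappa$ for all $i$, where $\kappa>0$. There is a constant $C$ such that, under any maximal scheduler, $V$ changes by at most $C$ per slot. Moreover, if $V\ge L>0$ at times $t_0,\dots,t_1$ and $I=(t_0,t_1]$, then

$$V(t_1)-V(t_0)\le Z(I)-\kappa|I|+\frac{C|I|^2}{L},$$

where $Z(I)=\sum_j\sqrt{\Delta_j}\,\big(A_j(I)-c_j|I|\big)^+$.

*Proof:* Since $V(x')^2-V(x)^2=(x'-x)^T(Mx+Mx')$, Lemma 1 gives $|V(x')-V(x)|\le\sqrt\Delta\,\|x'-x\|_1$. This proves the first claim. It follows that $w(t)=MQ(t)/V(t)$ changes by $O(1/L)$ per slot in $I$. Also $0\le w_j\le\sqrt{\Delta_j}$.

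Let $a(t)$ and $d(t)$ be the arrival and departure vectors of slot $t$, and let $x=Q(t-1)$. Maximality gives $x^TMd(t)\ge\|x\|_1$, while $x^TMc\le(1-\kappa)\|x\|_1$. Hence $w(t-1)^T(c-d(t))\le-\kappa$. By concavity of the square root,

$$\begin{aligned}V(t)-V(t-1)&\le w(t-1)^T(a(t)-d(t))+O(1/L)\\&\le w(t_0)^T(a(t)-c)-\kappa+O(|I|/L).\end{aligned}$$

Summing over $t\in I$ proves the lemma. ∎

**Theorem 1:** Suppose that

$$\sum_{j\in\Gamma_i}\alpha_j\big(\theta\sqrt{\Delta_j}\big)<1\qquad\text{for all }i.$$

For each $\theta'<\theta$ there is a constant $C'$ such that every maximal scheduler satisfies

$$\Pr\big(\max_iQ_i(t)>B\big)\le C'e^{-\theta'B}\qquad\text{for all }t\text{ and }B\ge0.$$

In particular, under $\theta$-admissible traffic every link has delay exponent at least $\theta/\sqrt\Delta$.

*Proof:* Apply Lemma 2 with $c_j=\alpha_j(\theta\sqrt{\Delta_j})$. Fix $\epsilon\in(0,1)$, let $B$ be large, and put $T=\lceil4B/\kappa\rceil$. Set $V=0$ at negative times.

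Suppose that $V(t)>B$ and $V(t-T)\le2B$. Let $\tau\ge t-T$ be the earliest time such that $V\ge\epsilon B$ throughout $[\tau,t]$. Divide $(\tau,t]$ into at most $k$ intervals $I$ of length at most $\kappa\epsilon B/(2C)$, where $k$ does not depend on $B$. Lemma 2 gives

$$\sum_IZ(I)\ge V(t)-V(\tau)+\frac\kappa2(t-\tau)\ge(1-\epsilon)B-C.$$

The last step holds because either $\tau=t-T$ or $V(\tau)\le\epsilon B+C$.

For each fixed $\tau$, the inequality $e^{z^+}\le1+e^z$ and independence across links give

$$\mathbb E\,e^{\theta\sum_IZ(I)}\le\prod_j\sum_J\mathbb E\,e^{\theta\sqrt{\Delta_j}(A_j(J)-c_j|J|)},$$

where $J$ runs over the at most $2^k$ unions of the intervals. By (1), the right side is bounded uniformly in $B$, $t$ and $\tau$. Markov's inequality and a union bound over $\tau$ now yield

$$\Pr(V(t)>B)\le\Pr(V(t-T)>2B)+O\big(Be^{-(1-\epsilon)\theta B}\big).$$

Iterate with $2B,4B,\dots$ until the time becomes negative. The error terms sum to $O(Be^{-(1-\epsilon)\theta B})$, and $\max_iQ_i\le V$. The last claim follows because each $\alpha_j$ is nondecreasing. ∎

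Thus a local test for QoS exists, provided that the effective bandwidth of link $j$ is evaluated at $\sqrt{\Delta_j}$ times the target exponent.

## IV. Tightness with Time-Varying Priorities

In this section we show that Theorem 1 is tight for every $\Delta\ge2$. We first rearrange backlog at the fluid level, and then realize the rearrangement slot by slot.

### A. Concentrating Backlog

While a link is backlogged and its neighborhood is not overloaded, the total backlog of that neighborhood cannot grow. This suggests a definition. Given nonnegative vectors $x$ and $x'$, call link $i$ *held* if $x_i+x_i'>0$. We call $x\to x'$ a *move* if

$$(Mx')_i\le(Mx)_i\qquad\text{for every held }i.\tag{2}$$

By a *spider* we mean a tree with a center, one pendant edge $o$ at the center, and some legs of three edges each, called inner, middle and outer. Its edges are links under primary interference.

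**Lemma 3:** For all $\Delta\ge2$ and $\epsilon>0$, some spider has a finite sequence of moves, with rational entries, that starts with one unit on each of $\Delta$ outer edges and nothing elsewhere, and ends with at least $(1-\epsilon)\sqrt\Delta$ on $o$.

*Proof:* Choose $k$ legs. Write $(m;p,q,r)$ for the state with $m$ on $o$ and with $p,q,r$ on the inner, middle and outer edges of each chosen leg. Other legs may carry backlog on their outer edges, which plays no role. The neighborhood sums at the four kinds of edge are

$$m+kp,\qquad m+kp+q,\qquad p+q+r,\qquad q+r.$$

If $m_1=m-r\ge0$, put $m'=m_1(1-1/k)$ and $r'=r+m_1/k$. A *splitting round* is the following sequence.

| State | Neighborhood sums |
|---|---|
| $(m;0,0,r)$ | $m,\ m,\ r,\ r$ |
| $(0;m/k,0,r)$ | $m,\ m,\ r+m/k,\ r$ |
| $(0;m_1/k,r,0)$ | $m_1,\ m,\ r',\ r$ |
| $(m';0,r',0)$ | $m',\ m,\ r',\ r'$ |
| $(m';0,0,r')$ | $m',\ m',\ r',\ r'$ |

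If $r_1=r-m/k\ge0$, put instead $m'=m+r_1$ and $r'=r_1(1-1/k)$. A *merging round* is the following sequence.

| State | Neighborhood sums |
|---|---|
| $(m;0,0,r)$ | $m,\ m,\ r,\ r$ |
| $(m;0,r,0)$ | $m,\ m+r,\ r,\ r$ |
| $(0;m/k,r_1,0)$ | $m,\ m',\ r,\ r_1$ |
| $(0;m'/k,0,r')$ | $m',\ m',\ r,\ r'$ |
| $(m';0,0,r')$ | $m',\ m',\ r',\ r'$ |

In both tables, a sum increases only at an edge that is empty before and after the step. Hence every step is a move.

Let $\eta=k^{-1/2}$ and $z=\sqrt k\,r$. A splitting round acts linearly on $(m,z)$, by a matrix within $O(\eta^2)$ of the rotation through $\eta$. A merging round is within $O(\eta^2)$ of the opposite rotation. (Small rotations exchange energy in the same way between Galperin's colliding balls [12].) Any $O(1/\eta)$ rounds therefore agree with the corresponding rotation up to $O(\eta)$.

Fix a small $\xi>0$, and apply $\lfloor(\pi/2-\xi)/\eta\rfloor$ splitting rounds to $(m,z)=(1,0)$. Throughout, $m\ge\sin\xi-O(\eta)$, so the condition $m\ge\eta z$ holds for large $k$. At the end, $z\ge\cos\xi-O(\eta)$. In the same way, merging rounds started from $(0,1)$ keep $z\ge\eta m$ and reach $m\ge\cos\xi-O(\eta)$.

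Now take a spider with $\Delta$ *input* legs, which carry the units, and $\Delta k$ further legs. Treat the units one at a time. Slide the unit edge by edge to $o$, split it over $k$ unused legs, and discard what remains on $o$. Sliding and discarding satisfy (2).

The $\Delta k$ outer edges now carry equal amounts, each at least $(\cos\xi-O(\eta))/\sqrt k$. Merging over all these legs together leaves at least $\sqrt\Delta\,(\cos^2\xi-O(\eta))$ on $o$. Choose $\xi$ small and then $k$ large. ∎

### B. Performance Limit

Take the spider of Lemma 3, with $\ell$ edges. Below, "edge," "node" and $\deg$ refer to this spider. At each node $v$ attach a pendant *filler* link $f_v$, again under primary interference. Add a *source* link $s$ that conflicts with the links at the tips of the $\Delta$ input legs.

The source has interference degree $\Delta$, and every other link has interference degree at most 2. When $\Delta=2$, the source is simply a link joining two tips.

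Scale the states of Lemma 3 to integer vectors $x^1,\dots,x^R$, with one unit becoming $u$ packets, and put $x^0=0$. *Stage $j$* leads from $x^{j-1}$ to $x^j$. Put $u_1=u$, and $u_j=0$ for $j>1$. With $y=x^j-x^{j-1}$, every edge $e$ held in stage $j$ satisfies

$$(My)_e\le u_j.\tag{3}$$

Let the integer $a$ bound all $|y_e|$ in all stages. Put $b=4a\ell$ and $F=(\Delta+2)b$, and define

$$\beta_v=\begin{cases}b-a\deg v&\text{if $v$ is at odd distance from the center,}\\F-b+a-a\deg v&\text{otherwise.}\end{cases}$$

Then $3a\ell\le\beta_v\le F-b$, and every edge $vw$ satisfies

$$\beta_v+\beta_w+a(\deg v+\deg w-1)=F.\tag{4}$$

**Lemma 4:** For each stage $j$ there is a *pattern* of $F$ independent sets in which edge $e$ appears $a-y_e$ times, $s$ appears $u_j$ times, and $f_v$ appears $\beta_v$ times. Each set meets the neighborhood of every held edge.

*Proof:* For each edge $e$, take $a-y_e$ copies of the set consisting of $e$ and the fillers at all nodes whose distance from $e$ is positive and even. Add $u_j$ copies of $\{s\}$. This gives $P\le3a\ell$ sets.

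Each of them contains exactly one link from the neighborhood of each held edge. For the first kind, this holds because in a tree every edge other than $e$ joins nodes at consecutive distances from $e$. For the second kind, it holds because the edges held in stage 1 all conflict with $s$.

Let $\lambda_v$ be the number of appearances still owed to $f_v$. The bounds on $\beta_v$ give $0\le\lambda_v\le F-P$. Among the remaining $F-P$ sets, put $f_v$ in the first $\lambda_v$ if $v$ is at odd distance from the center, and in the last $\lambda_v$ otherwise. Fillers do not conflict with one another.

For a held edge $e=vw$, counting the first $P$ sets gives

$$P=(\beta_v-\lambda_v)+(\beta_w-\lambda_w)+a(\deg v+\deg w-1)-(My)_e+u_j.$$

By (3) and (4), $\lambda_v+\lambda_w\ge F-P$. So every remaining set contains $f_v$ or $f_w$. ∎

We can now prove the main theorem.

**Theorem 2:** Let $\Delta\ge2$ and $\theta,\epsilon>0$. There are a network with interference degree $\Delta$, $\theta$-admissible Markov-modulated traffic, and a prioritized maximal scheduler under which some link has delay exponent at most $(1+\epsilon)\theta/\sqrt\Delta$. The priorities depend only on the current modulating states.

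*Proof:* Use the network above, with a parameter $\epsilon'$ in Lemma 3.

*1) Traffic and scheduler.* Each link has its own independent chain of *modes*, updated once per frame. A link other than $s$ has modes $0,\dots,R$. It keeps its mode with probability $1-\sigma$, and otherwise redraws it uniformly. The source has modes 0 and 1. It stays in mode 1 with probability $e^{-\theta u}$, and leaves mode 0 with probability $\rho$.

In mode 0, a link receives nothing. In mode $j\ge1$, an edge held in stage $j$ receives $a$ packets just before the frame. Any other link in mode $j$ receives one packet just before each slot in which it appears in pattern $j$.

The scheduler first considers the links that appear in the current slot of the pattern of their own mode, and then the others. Ties are broken by index.

*2) Admissibility.* In every nonzero mode, an edge receives $a$ packets per frame and $f_v$ receives $\beta_v$. Leaving out $s$, these numbers sum to $F$ in the neighborhood of an edge, by (4). They sum to at most $F$ in the neighborhood of a filler, and to $\Delta b<F$ in that of $s$.

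For each link, $F\Lambda(\theta)$ is the logarithm of the Perron root of its transition matrix, with each column multiplied by $e^{\theta\cdot(\text{packets in that mode})}$. This root is strictly increasing in the entries. Because of mode 0, the effective bandwidths of the links other than $s$ therefore sum to strictly less than one in every neighborhood. For $s$ the matrix is

$$\begin{pmatrix}1-\rho&\rho e^{\theta u}\\1-e^{-\theta u}&1\end{pmatrix},$$

whose Perron root tends to 1 as $\rho\to0$. So for each $\sigma\in(0,1)$, the traffic is $\theta$-admissible once $\rho$ is small.

*3) Overflow.* By Theorem 1, at any time the total backlog is below a fixed constant with probability at least $1/2$. A bounded number of frames with all modes 0 then empties the network.

Suppose that next all links other than $s$ pass together through modes $1,\dots,R$, spending $N$ frames in each. Suppose also that $s$ is in mode 1 for exactly the first $N$ of these frames. For any sufficiently late final frame, the whole event has probability at least

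$$c\,e^{-\theta uN}\big[(1-\sigma)^n(1-\rho)\big]^{RN},$$

where $c>0$ does not depend on $N$ or on that frame.

On this event, the schedule follows the patterns, and after $i$ frames of stage $j$ the backlog carried over is $(N-i)x^{j-1}+ix^j$. We check this by induction on the slots. A held edge has enough packets for its $a-y_e$ transmissions, since its next carried-over backlog is nonnegative. Every other link is nonempty exactly in the slots where it appears. By Lemma 4, no held edge can be added to a set of the pattern.

The event thus ends with $Q_o\ge(1-\epsilon')\sqrt\Delta\,uN$. The delay exponent of $o$ is at most

$$\frac{\theta u-Rn\log(1-\sigma)-R\log(1-\rho)}{(1-\epsilon')\sqrt\Delta\,u}.$$

Choose $\epsilon'$, then $\sigma$, and then $\rho$ small. ∎

Under primary interference $\Delta\le2$, and our network for $\Delta=2$ is of this type. Theorems 1 and 2 therefore give the following.

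**Corollary 1:** Under primary interference, the infimum of the delay exponent over all networks, links, $\theta$-admissible traffic and maximal schedulers is $\theta/\sqrt2$.

## V. Tightness with Constant Priority

We next consider constant priority, the class that [1] proposes for supporting QoS.

**Theorem 3:** Let $\Delta=m^2$ for an integer $m\ge2$, and let $\theta,\epsilon>0$. There are a network with interference degree $\Delta$, $\theta$-admissible traffic, and a constant priority vector under which some link has delay exponent at most $(1+\epsilon)\theta/\sqrt\Delta$. All links but one have periodic arrivals.

*Proof:* *1) Network.* Take a source $s$ and a clique $c_1,\dots,c_m$. For all $1\le i,j\le m$, add a path $s-h_{ij}-g_{ij}-c_i$ to the interference graph. Give each of these links except $s$ a filler adjacent only to it. The interference degrees are $m^2$ at $s$, $m+2$ at each $c_i$, and at most 3 elsewhere.

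In decreasing priority, the order is the fillers, $s$, the $h_{ij}$, the $g_{ij}$, and $c_1,\dots,c_m$.

*2) Traffic.* Let $k$ be large and $F=2m^2k^3$. A frame begins with a block $S$ of $k^3$ slots. It continues with blocks $U_1,\dots,U_m$ of $k^2$ slots each, and blocks $W_1,\dots,W_m$ of $k$ slots each.

| Link | Packets just before each frame | Open slots |
|---|---|---|
| $h_{ij}$ | $k^3-1$ | $S\cup U_j$ |
| $g_{ij}$ | $k^2$ | $S\cup U_j\cup W_j$ |
| $c_i$ | $k-1$ | $\bigcup_j(U_j\cup W_j)$ |

The filler of a link receives a packet just before each slot that is not open for that link, and so blocks exactly those slots. Just before each frame, independently with probability $p=\theta e^{-\theta k^3}$, the source receives a burst of $k^3$ packets, which it sends in $S$.

We have $F\alpha_s(\theta)\le\theta^{-1}\log(1+\theta)<1$. For each link in the table, the packets per frame in its neighborhood, leaving out its filler and $s$, number at least one fewer than its open slots. The neighborhood of a filler is contained in that of its link, and $m^2k^3<F$. Hence the traffic is $\theta$-admissible.

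*3) Overflow.* Let $N$ be a multiple of $(k^2+1)(k+1)$, and put

$$N_2=N\frac{k^3-k^2-1}{k^2+1},\qquad N_3=N_2\frac{k^2-k}{k+1}.$$

Start with no backlog carried over, and let $N$ frames with bursts be followed by frames without. There are four phases.

- *For $N$ frames,* $h_{ij}$ sends only in $U_j$ and gains $k^3-k^2-1$ packets per frame. The $g_{ij}$ clear their packets in $S$, and the $c_i$ clear theirs in the blocks $U_j$.
- *For $N_2$ frames,* $h_{ij}$ sends throughout $S\cup U_j$ and loses $k^2+1$ per frame, which removes its backlog. Meanwhile $g_{ij}$ sends only in $W_j$ and gains $k^2-k$ per frame. The $c_i$ still clear their packets in the blocks $U_j$.
- *For $N_3$ frames,* $h_{ij}$ leaves only the last slot of $S$ unused. Link $g_{ij}$ sends in that slot and throughout $U_j\cup W_j$, losing $k+1$ per frame, which removes its backlog. Each $c_i$ is blocked in all its open slots and gains $k-1$ per frame.
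- *For $(m-1)N_3$ frames,* the $c_i$ share the same $m(k+1)$ unblocked slots, namely the blocks $W_j$ and the last slot of each $U_j$. Their total backlog falls by at most $2m$ per frame. That of $c_1,\dots,c_{m-1}$ falls by at least $k-1$ per frame until it vanishes, so it vanishes within this phase.

At the end, $c_m$ holds at least

$$m(k-2m+1)N_3=(1-o(1))\,mk^3N$$

packets, where $o(1)$ refers to $k\to\infty$. The required sequence of bursts has probability at least

$$p^N(1-p)^{(m+1)k^2N}=e^{-(1+o(1))\theta k^3N}.$$

Finally, the starting state has probability bounded away from zero at every late frame. Indeed, by Theorem 1 the backlog is below a constant with probability at least $1/2$. A bounded number of frames without bursts then clears the $h_{ij}$, the $g_{ij}$ and the $c_i$ in turn, at the rates found above. So the delay exponent of $c_m$ is at most $(1+o(1))\theta/m$. ∎

Here $c_m$ and all links within two hops of it have deterministic arrivals, so Lemma 5 of [1] predicts an infinite exponent. Also, on $\theta$-admissible traffic every priority vector meets the criterion that the Delay-Priority algorithm of [1] uses for the target $\theta$. That criterion therefore does not exclude the vector above.

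## VI. Scheduling with I.I.D. Arrivals

The examples so far rely on synchronized arrivals. We now show that a scheduler can produce the necessary synchronization itself, at a cost of two in the interference degree.

Let $H$ be an interference graph with $\ell$ links and neighborhoods $\Gamma_i^H$. Extend it by a link $f$ adjacent to all of $H$, and by a path $i-b_i-g_i$ for each $i\in H$. Let $1/a$ and $K$ be large integers, and put $w=3\ell a$. The *regular* arrivals are independent over links and slots, as follows.

| Link | Packets | Probability per slot |
|---|---|---|
| $i\in H$ | 1 | $a$ |
| $f$ | 1 | $1-w$ |
| $b_i$ | 1 | $\beta_i=w-a\lvert\Gamma_i^H\rvert-a^2$ |
| $g_i$ | $K$ | $(1-2w)/K$ |

Every neighborhood has mean load at most $1-a^2$. Intuitively, $g_i$ keeps the packets of $b_i$ waiting until they are needed to block $i$.

**Lemma 5:** Let $x\to x'$ be a move on $H$ with all $|x_i'-x_i|\le1$, and let $\xi>0$. If $a$ is small enough, and $K$ is large enough given $a$, then for all large $N$ some causal maximal scheduling rule has the following property. If initially $Q_i\ge N(x_i+\xi)$ for all $i\in H$, then after $N/a$ slots, with probability at least $1/2$, we have $Q_i\ge Nx_i'$ for all $i\in H$. This holds uniformly in the initial queues and in any additional arrivals to $H$.

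*Proof:* See the Appendix. ∎

**Theorem 4:** Let $\Delta\ge4$ and $\epsilon>0$. There are a network with interference degree $\Delta$, a number $\theta>0$, $\theta$-admissible traffic that is i.i.d. in time, and a causal randomized maximal scheduler under which some link has delay exponent at most $(1+\epsilon)\theta/\sqrt{\Delta-2}$.

*Proof:* *1) Network.* Put $d=\Delta-2$, let $q$ be large, and put $p=\lfloor q\sqrt d\rfloor$. The graph $H$ has $d$ disjoint cliques of $q$ *storage* links each, and one clique of $dq$ *collectors*. Storage links and collectors are joined by any $p$-regular bipartite graph. A link $s$ is adjacent to all storage links, and there is a path $s-z-z'$.

This graph is covered by $d+2$ cliques. Its interference degree is $d+1$, attained at $s$. Hence the extended network has interference degree $d+2$.

*2) Moves.* Starting from zero, add $d/q$ at $z$. Then repeat the following $q$ times.

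- Add $1/q$ at $s$.
- In one move, empty $s$, increase each storage link by $1/q^2$, and shift the content of $z$ to $z'$. The neighborhood sums fall by $1/q$ at $s$ and $z$, and are unchanged at $z'$ and the storage links.
- In a second move, shift the content of $z'$ back to $z$. Only the sum at $s$ changes, and $s$ is not held.

Each storage link now carries $1/q$. In one move, empty them all and put $p/(dq^2)$ on each collector. The sum changes by $p^2/(dq^2)-1\le0$ at a storage link, and by zero at a collector and at $z$. A last move gathers $p/q$ on one collector.

Divide all amounts by $d$, so that Lemma 5 applies. We obtain $R$ steps, where step $j$ adds a vector $u^j\ge0$ and then makes a move. The total $U$ added and the final amount $X$ on that collector satisfy $U/X=(q+d)/p$, which tends to $1/\sqrt d$ as $q\to\infty$.

*3) Traffic.* Fix $\xi>0$, and take $a$ and $K$ suitable for all $R$ moves. Choose $\theta$ so small that the effective bandwidths of the regular arrivals sum to less than $1-a^2/2$ in every neighborhood.

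In addition, let each link of $H$ receive a batch of $L$ packets, independently in each slot, with probability

$$\rho=\frac{a^2\theta}{2\ell}e^{-\theta L}.$$

This raises its effective bandwidth by at most $a^2/(2\ell)$. So the traffic is i.i.d. in time and $\theta$-admissible.

*4) Overflow.* A *run of size $N$* does the following for $j=1,\dots,R$. It waits $\lfloor\xi N\rfloor$ slots under a fixed priority order, and then applies the rule of Lemma 5 for move $j$. (For small $N$, it uses the fixed order throughout.)

Suppose that each $i\in H$ receives a batch in each of the first $\lceil N(u_i^j+2\xi)/L\rceil$ slots of wait $j$. These slots fit when $L$ and $N$ are large. A link sends at most $\xi N$ packets during the wait, so the hypothesis of Lemma 5 holds if the earlier moves succeeded. Whatever the past, the run thus ends with at least $NX$ packets on the collector with probability at least

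$$2^{-R}\rho^{\,N(U+2\xi\ell R)/L+\ell R}.$$

The scheduler performs runs back to back, with independent sizes drawn with probability proportional to $N^{-3}$. Runs have finite mean length, so those of size $N$ occur at a long-run rate proportional to $N^{-3}$. The delay exponent of the collector is therefore at most

$$\frac{U+2\xi\ell R}{X}\cdot\frac{\log(1/\rho)}{L}.$$

The second factor tends to $\theta$ as $L\to\infty$. Choose $q$ large, then $\xi$ small, and $L$ last. ∎

## VII. Conclusion

We determined the worst case delay exponent of maximal scheduling under a neighborhood condition on effective bandwidths. The interference degree, which costs a factor $\Delta$ in throughput, costs exactly $\sqrt\Delta$ in the exponent. Constant priority suffers the full loss when $\Delta$ is a perfect square, and i.i.d. traffic suffers it asymptotically as $\Delta\to\infty$. Our examples concern the worst scheduler. How much of the loss can be avoided by the best constant priority vector remains open.

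## Appendix

*Proof of Lemma 5:* Put $y=x'-x$ and $T=N/a$. Constants in $O(\cdot)$ depend only on $\ell$.

*1) The rule.* In each slot, a held link $j$ is *invited* by an independent coin with probability $a(1-y_j)$. Any other link of $H$ is invited if it received a regular packet in the previous slot. In the first slot, it uses a coin with probability $a$ instead. Invitations are thus independent over links and slots, with probabilities $a(1-y_j)\le2a$.

The rule selects nonempty links greedily in the following order:

1. the invited links;
2. the link $f$;
3. each $b_i$ that is *requested*, meaning that no link of $\Gamma_i^H\cup\{f\}$ has been selected;
4. the links $g_i$;
5. all other links.

Call a slot *live* if no held link was empty at the start of it or of any earlier slot. In a live slot, every invited link is nonempty. Fix a held link $i$. A *leak* is a live slot in which $i$ transmits uninvited. In a leak, $b_i$ is requested and empty. We show that leaks are rare.

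*2) Requests.* Divide time into blocks of $h$ slots. Call a block *typical* if, in each of its subintervals, each of the following counts is within $a^2h$ of its mean: the arrivals at $f$, the arrivals at each $b_j$, the invitations of each link, and the slots with two or more invitations. By the law of large numbers, we can fix $h\ge a^{-2}$ so that a block is atypical with probability at most $a^2$.

Let $I$ be a live initial segment of a typical block. Then $f$ is silent in at most $w|I|+O(a^2h)$ slots of $I$. To see this, split $I$ at the last slot that starts with $f$ empty, if there is one. Before that slot, $f$ has sent every packet it received in the block, and these arrive at rate $1-w$. Afterwards, or throughout $I$ if there is no such slot, $f$ is silent only in slots with an invitation. These occur at rate at most $2\ell a\le w$.

Every request occurs in a slot where $f$ is silent. If the only invitation of a slot lies in $\Gamma_i^H$, then $f$ is silent but $b_i$ is not requested. By (2), the number of such slots in $I$ is at least

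$$a\sum_{j\in\Gamma_i^H}(1-y_j)\,|I|-O(a^2h)\ge a|\Gamma_i^H|\,|I|-O(a^2h).$$

Hence the number of requests of $b_i$ in $I$ is at most

$$\beta_i|I|+O(a^2h).\tag{5}$$

*3) Leaks in a block.* By (5), a typical block has $O(ah)$ leaks. Suppose in addition that $g_i$ is nonempty at the start of each of its slots. Then $b_i$ transmits only on request.

Let $I$ be the part of the block before its last leak. Since $b_i$ is empty at that leak, it has sent at least $\beta_i|I|-a^2h$ packets during $I$. Each answered a request in a slot that was not a leak. By (5), such a block has only $O(a^2h)$ leaks.

*4) Total leaks.* Link $g_i$ sends at most one packet per slot. So the number of slots that start with $g_i$ empty is at most

$$1+\max_{0\le t\le T}\big(t-A_{g_i}([1,t])\big).$$

Successive intervals of such slots are separated by an arrival at $g_i$. With probability tending to one as $N\to\infty$, there are therefore at most $3wT$ such slots, in at most $T/K$ intervals. If $K\ge h/a$, they meet at most $3wT/h+2T/K=O(aT/h)$ blocks.

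By Markov's inequality, with probability at least $3/4$ at most $4a^2T/h$ complete blocks are atypical. Each of these, and the last incomplete block, has at most $h$ leaks. Adding up over all blocks, with probability at least $3/4-o(1)$ every held link has $O(a^2T)=O(aN)$ leaks.

*5) Queue lengths.* With probability tending to one, the regular arrivals minus the invitations of each held link $i$ in the first $t$ slots are within $aN$ of $ay_it$, for all $t\le T$. On these events, at the end of every live slot $t$,

$$Q_i(t)\ge N(x_i+\xi)+ay_it-O(aN)\ge N\Big[\Big(1-\frac tT\Big)x_i+\frac tTx_i'\Big]+\frac{\xi N}{2},$$

provided that $a$ is small. By induction all $T$ slots are live, and $Q_i(T)\ge Nx_i'$. Links that are not held have $x_i'=0$.

The events used depend only on the regular arrivals and the coins, which gives the stated uniformity. ∎
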